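\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\pr}[1]{\mathbf{#1}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{From Partitions to Questions: Unary Predicates over
Superstable, Monadically Stable Backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A first order question denotes an equivalence relation on possible worlds,
and this relation is defined by a first order sentence about two worlds.
We prove a converse. Let the worlds interpret finitely many unary
predicates over a commonly known structure, ranging over the finite and
infinite models of a countable, superstable, monadically stable theory.
Planar graphs are an example. Then every equivalence relation on worlds
defined by first order sentences is the partition of a set of real-valued
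questions. If one sentence defines it, then every complete answer is a set
of instances of finitely many fixed formulas. Monadic stability is
necessary, and superstability cannot be omitted. We deduce that, over a
subgraph-closed class of graphs and its infinite limits, ordinary questions
express all first order partitions for unary predicates iff the class omits
a path. We also classify the finite vocabularies whose function symbols are
all rigid.
\end{abstract}

\section{The Partition Theory and Its Converse}

For Groenendijk and Stokhof \cite{gs}, to ask a question is to divide the
possible worlds into cells, one for each complete answer. The question
``Who is coming?'' ($?Px$) puts two worlds in the same cell when the same
people are coming in both. Ten Cate and Shan \cite{tcs} describe the
partition of a question $?\phi$ by the sentence
\begin{equation}\label{e:question}
\forall\bar x\,(\phi\liff\phi^*)\enspace,
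\end{equation}
where $\phi^*$ is $\phi$ with its non-rigid symbols primed. From this
description and Craig's theorem they deduce that every answer is equivalent
to a formula built from instances of the question.

Their argument starts with a formula $\phi$ in hand. If partitions are the
basic notion, one should be able to start with a partition instead. Is
every sentence that defines an equivalence relation on worlds a question in
disguise? Can its cells be described by listing instances of formulas? The
difficulty is that such a sentence may compare the two worlds under any
number of alternating quantifiers, whereas \eqref{e:question} compares them
under universal quantifiers only. We show that, for unary predicates over
suitable backgrounds, being an equivalence relation is enough to eliminate
the alternations.

\subsection{Partitions in First Order Logic}

Fix a theory $T$ in a countable vocabulary $\sigma$, with equality. The
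symbols of $\sigma$ are rigid, and a model $M$ of $T$ is called a
\emph{background}. It represents what is commonly known, for instance who
lives next to whom. A \emph{world} over $M$ is an interpretation $w$ of a
finite set $\tau$ of unary predicates. A \emph{pair} $\pr M=(M,w,v)$ is a
structure in which $w$ interprets $\tau$ and $v$ interprets a primed copy
of $\tau$. The letters $\phi,\alpha,\beta$ stand for formulas in
$\sigma\cup\tau$, which speak about one world.

\begin{definition}[Partition]
A set $E$ of first order sentences about pairs is an \emph{elementary
partition} over $T$ if, for every $M\models T$, the relation
$(M,w,v)\models E$ is an equivalence relation on the worlds over $M$. It is
a \emph{first order partition} if $E$ is finite.
\end{definition}

For example, $\forall x(Px\liff P'x)\lor\forall x(Px\liff\neg P'x)$ is a
first order partition. It does not have the form \eqref{e:question}, but it
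is the partition of $?(Px\liff Py)$. As in \cite{tcs}, domains may be
infinite, and a set of questions denotes the intersection of the relations
denoted by its members.

Elementary partitions are a special case of the \emph{model equivalence
relations} of Benedikt and Hrushovski \cite{bh}, whose paper is the closest
earlier work. They found that real-valued formulas are needed to describe
such relations, even when the relation is defined by one classical
sentence. We turn to these formulas next.

\subsection{Degree Questions}

Regard a formula as a function with values $0$ and $1$. A \emph{degree
formula} $F(\bar x)$ is a uniform limit of real linear combinations of
formulas $\phi(\bar x)$. Equivalently, it is a continuous real function on
the space $S_n$ of complete $n$-types in $\sigma\cup\tau$ consistent with
$T$. The \emph{degree question} $?F$ (``To what degree is each $\bar x$
$F$?'') relates two worlds when $F$ takes the same value in both at every
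tuple. Partitions given by sets of degree questions are called
\emph{yclept} in \cite{bh}.

That degree questions add expressive power is shown in \cite[Sect.\,7]{bh}.
We will need a particularly small example. It uses the expansiveness of the
doubling map, a familiar idea from symbolic dynamics \cite{fried}.

\begin{proposition}\label{p:binary}
With one rigid unary function $f$, one unary predicate $P$, and
$T=\emptyset$, there is a first order partition that no set of first order
questions expresses.
\end{proposition}

\begin{proof}
Put $F(x)=\sum_{i\ge0}2^{-i-1}P(f^ix)$ and $n(x)=4Px+2P(fx)+P(ffx)$. Let
$E$ say that, for all $x$, the values of $n(x)$ in the two worlds differ by
at most $1$ modulo~$8$. We claim that $E$ holds iff the two worlds give $F$
the same values modulo~$1$, so that $E$ is a partition. One direction
follows from $0\le F-n/8\le1/8$. For the other, let $d(x)$ be the distance
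between the two values of $F(x)$ in $\mathbb R/\mathbb Z$. If $E$ holds,
then $d\le1/4$ everywhere. Since $F(fx)\equiv2F(x)$, it follows that
$d(fx)=2d(x)$. Hence $d=0$.

Take as background two copies of $\mathbb Z$ with successor. On the second
copy, fix $P$ so that every finite word occurs infinitely often at
positions of each residue modulo~$3$. For $p\in2^{\mathbb N}$, let $w_p$
carry $p$ on the non-negative positions of the first copy, and zeros on its
negative positions. By Gaifman's locality theorem \cite{gaifman}, the truth
value of a formula $\phi(\bar a)$ in $w_p$ depends on a finite part of $p$
only. This remains so if residues modulo~$3$ are marked by predicates.

If $p$ and $q$ are binary expansions of the same real, then $w_p$ and $w_q$
are $E$-equivalent. So, if $\phi$ is invariant under $E$, the truth value
of $\phi(\bar a)$ is a continuous function on $[0,1]$, and is therefore
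constant. But $w_{000\ldots}$ and $w_{100\ldots}$ are not
$E$-equivalent.\qed
\end{proof}

Benedikt and Hrushovski show that every model equivalence relation has a
best approximation by degree questions \cite[Prop.\,5.1]{bh}. They give
criteria for the approximation to be exact, treat definitions of low
quantifier complexity, and show that a hierarchy of higher order invariants
collapses in stable theories. They also begin the study of theories for
which the approximation is \emph{always} exact \cite[Sect.\,14]{bh}. Our
main theorem addresses this last problem, for the relations that keep the
background fixed and vary unary predicates.

\section{A Syntactic Characterization of Partitions}\label{s:main}

A \emph{colouring} is an expansion by finitely many unary predicates. Thus
worlds and pairs are coloured backgrounds. The theory $T$ is
\emph{monadically stable} if every coloured model of $T$ has a stable
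theory. We call $T$ \emph{superstable} if all its completions are. The
theory of all planar graphs has both properties, as does the theory of an
arbitrary unary function (see Sect.\,\ref{s:limits}).

\begin{theorem}\label{t:main}
Let $T$ be countable, superstable and monadically stable, and let $E$ be an
elementary partition over $T$ for finitely many unary predicates.
\begin{enumerate}
\item $E$ is equivalent over $T$ to a set of sentences
      $\forall\bar x(\alpha\to\beta^*)$.
\item $E$ is the partition of a countable set of degree questions.
\item If $E$ is first order, then finitely many sentences
      $\forall\bar x(\alpha_i\to\beta_i^*)$ suffice, and $E$ is the
      partition of finitely many questions in existential monadic second
      order logic.
\end{enumerate}
\end{theorem}

In case 3, the cell of a world $w$ is axiomatized by the instances
$\beta_i(\bar a)$ for which $\alpha_i(\bar a)$ holds at $w$. So complete
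answers consist of instances, although no question was given in advance.

The plan of the proof is as follows. If a pair satisfies all consequences
of $E$ of the form $\forall\bar x(\alpha\to\beta^*)$, then compactness
enlarges it to a pair satisfying $E$. We must get rid of the new elements,
about which we know nothing. We will cancel them by absorbing one summand
into infinitely many copies of itself, in the manner of the Eilenberg
swindle. This is done on one definable set at a time, by induction on its
rank.

\subsection{Components and Sums}

Besides Robinson's joint consistency theorem and the Keisler--Shelah
theorem \cite{ck}, we use four facts. For (F1) and (F3), see
\cite[Ch.\,1]{pillay}.

\begin{description}
\item[(F1)] In a stable theory, $\bar a$ is independent from a set $B$ over
a model $N$ iff every formula over $N\cup B$ true of $\bar a$ has a
solution in $N$. This relation is symmetric. When it holds,
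$\tp(\bar a/N\cup B)$ is determined by $\tp(\bar a/N)$
(\emph{stationarity}), and it is definable by formulas over $N$ that depend
only on $\tp(\bar a/N)$.

\item[(F2)] In a monadically stable theory, if $N\preceq M$, then
dependence over $N$ is an equivalence relation on $M\setminus N$. We call
its classes the \emph{components} of $M$ over $N$. Two sets are independent
over $N$ iff no component meets both. This is due to Baldwin and Shelah
\cite[Sect.\,4.2]{bs}; see also \cite[Sect.\,3]{bl}.

\item[(F3)] In a superstable theory, Shelah's rank $R^\infty$, written
$\rk$ here, gives an ordinal to every consistent formula with parameters.
Inconsistent formulas have rank $-1$. The rank of a disjunction is the
maximum of the ranks. If $a$ satisfies a formula $D$ over $N$ and depends
on $B$ over $N$, then $a$ satisfies a formula over $N\cup B$ of rank less
than $\rk D$.

\item[(F4)] A complete countable stable theory with infinite models has a
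saturated model of size $\kappa=(2^{\aleph_0})^+$. If $D$ is defined over a
finite tuple $\bar d$ in this model, then every permutation of $D$ that is
elementary over $\bar d$ extends to an automorphism fixing $\bar d$
\cite[Appendix, Lemma~1]{ch}.
\end{description}

\begin{lemma}\label{l:sums}
Let $(N,c)\preceq(M,c)$ be coloured models of $T$.
\begin{enumerate}
\item Independence over $N$ is the same with and without the colours.
\item If $X$ is a union of components, then $(N\cup X,c)\preceq(M,c)$.
\item If the sets $C_i\subseteq M\setminus N$ are independent over $N$, and
each $N\cup C_i$ is an elementary substructure of $(M,c)$, then so is
$N\cup\bigcup_iC_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume that $(M,c)$ is sufficiently saturated and homogeneous.
Coloured independence implies uncoloured independence by (F1). The coloured
theory is monadically stable too, so by (F2) it suffices to prove the
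converse for elements $a,b$ of different uncoloured components.

Choose $a'$ of the same coloured type over $N$ as $a$, and independent from
$ab$ in the coloured sense. Let $g$ be an automorphism of $(M,c)$ over $N$
with $ga=a'$. It maps the uncoloured component $K$ of $a$ onto that of
$a'$, say $K'$. Here $K\ne K'$ and $b\notin K\cup K'$. Consider the
permutation that is $g$ on $K$, $g^{-1}$ on $K'$, and the identity
elsewhere. It is an automorphism of $M$ by stationarity, and it preserves
colours. It fixes $N$ and $b$ and sends $a$ to $a'$. Hence $a$ is
independent from $b$ in the coloured sense.

2. By 1 and (F1), a formula over $N\cup X$ with a solution outside
$N\cup X$ has a solution in $N$. Apply the Tarski--Vaught test.

3. Suppose that $\psi(b,\bar a)$ holds, with $\bar a$ in the union. By
(F2), $b$ depends on at most one of the sets. Choose $i$ so that $b$ is
independent from all sets other than $C_i$. Split $\bar a$ into $\bar a_1$
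from $N\cup C_i$ and $\bar a_2$ from the other sets. Then $\bar a_2$ is
independent from $C_i\cup\{b\}$. So there is a formula $\theta$ over $N$
such that $\psi(y,\bar a)\liff\theta(y,\bar a_1)$ for all
$y\in N\cup C_i\cup\{b\}$. As $\theta(y,\bar a_1)$ has a solution, it has
one in $N\cup C_i$. Apply the Tarski--Vaught test again.\qed
\end{proof}

Given elementary extensions $N\cup C_i$ of a background $N$, place them
independently over $N$ in a common elementary extension. Their union is
their \emph{sum}; by stationarity it is unique up to isomorphism. Now fix a
world $w_0$ over $N$, and let each summand carry a world $w_i$ that makes
it an elementary extension of $(N,w_0)$. By Lemma~\ref{l:sums}, the sum
with the inherited world $\sum w_i$ is an elementary extension of each
summand. Moreover, the type over $N$ of a tuple is determined by the types
over $N$ of its parts in the summands. Pairs are summed world by world.

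\subsection{Approximating a Partition}

Fix $E$. Let $D(x)$ be a $\sigma$-formula with a specified finite tuple
$\bar d$ of parameters, not all of which need occur in it. A formula about
pairs is \emph{$D$-bounded} if it is built from formulas $\phi$ and
$\phi^*$ by connectives and quantifiers relativized to $D$. Quantifiers
inside $\phi$ and $\phi^*$ are unrestricted.

The \emph{trace} of a pair on $D$ is the structure whose domain is the set
defined by $D$, and whose relations are the restrictions of all formulas
$\phi$ and $\phi^*$ over $\bar d$, sentences included. Two pairs satisfy
the same $D$-bounded sentences over $\bar d$ iff their traces are
elementarily equivalent.

\begin{definition}[Approximation]
A pair $(A,w,v)$ containing $\bar d$ is \emph{$D$-good}, written
$w\sim_Dv$, if the $D$-bounded sentences over $\bar d$ true in it are
consistent with $T\cup E$. It is \emph{close} if it is $\bot$-good for
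every choice of the parameters $\bar d$.
\end{definition}

A pair is $\top$-good iff it satisfies $E$. By compactness, the following
are equivalent for a pair $\pr A=(A,w,v)$.
\begin{itemize}
\item $\pr A$ is close.
\item $\pr A$ satisfies every consequence of $T\cup E$ of the form
      $\forall\bar x(\alpha\to\beta^*)$.
\item There is a pair $(M,w,v)\models E$ with $(A,w)\preceq(M,w)$ and
      $(A,v)\preceq(M,v)$.
\end{itemize}
In the last condition, $\pr A$ need not be an elementary substructure of
$(M,w,v)$ as a pair. Our goal is to show that close pairs satisfy $E$. For
finite $A$ this is immediate, because then $M=A$. In the rest of this
section, backgrounds are infinite.

\begin{lemma}\label{l:trans}
Each $\sim_D$ is an equivalence relation on the worlds over a background
$A$. Hence so is closeness.
\end{lemma}

\begin{proof}
Reflexivity and symmetry are inherited from $E$. Let $w\sim_Du\sim_Dv$ be
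witnessed by models $\pr M_1=(M_1,w_1,u_1)$ and $\pr M_2=(M_2,u_2,v_2)$ of
$T\cup E$. Up to elementary equivalence over $\bar d$, we may take
$(A,w,u,v)$, $\pr M_1$ and $\pr M_2$ to be saturated of size $\kappa$.
Their traces are then saturated, and finite or of size $\kappa$. So there
are isomorphisms $f_1$ from the trace of $(A,w,u)$ onto that of $\pr M_1$,
and $f_2$ from the trace of $(A,u,v)$ onto that of $\pr M_2$.

The structures $(M_1,u_1,\bar d)$ and $(M_2,u_2,\bar d)$ are isomorphic,
and $f_2f_1^{-1}$ is an elementary map between them that takes $D(M_1)$
onto $D(M_2)$. By (F4) it extends to an isomorphism $g$. Pull $v_2$ back
along $g$ to a world $v'$ over $M_1$. Then $(M_1,u_1,v')\models E$, and so
$(M_1,w_1,v')\models E$. Finally, $f_1$ is an isomorphism from the trace of
$(A,w,v)$ onto that of $(M_1,w_1,v')$.\qed
\end{proof}

\begin{definition}[Patch]
A \emph{patch} over $(N,w_0)$ is a close pair $\pr C=(N\cup C,w,v)$ whose
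two worlds are both elementary extensions of $(N,w_0)$. A patch is
\emph{diagonal} if $w=v$. A \emph{reservoir} is a diagonal patch whose
world is $\omega$-saturated in the language with constants for $N$.
\end{definition}

\begin{lemma}\label{l:patch}
Every sum of patches over $(N,w_0)$ is a patch.
\end{lemma}

\begin{proof}
First consider $\pr C+\pr Z$, where $\pr Z=(N\cup Z,z,z)$ is diagonal.
Suppose that a consequence $\forall\bar x(\alpha\to\beta^*)$ of $T\cup E$
fails at $\bar c\bar e$, with $\bar c$ from $N\cup C$ and $\bar e$
from~$Z$. Consider the tuples $\bar y$ from $N\cup Z$ that satisfy
$\alpha(\bar c,\bar y)$ in the first world, and those that satisfy
$\neg\beta(\bar c,\bar y)$ in the second. By (F1), both sets are definable
over $N$ in the single structure $(N\cup Z,z)$. Both contain $\bar e$, so
they share a tuple from $N$. The sentence thus fails already in $\pr C$, a
contradiction.

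For a finite sum, pass from the first world to the second one summand at a
time, and use Lemma~\ref{l:trans}. A failure in an infinite sum would occur
in a finite subsum.\qed
\end{proof}

\subsection{Cancelling the New Elements}

\begin{lemma}\label{l:cancel}
Let $D$ have its parameters in $N$. Suppose that every close pair is
$D'$-good for all $D'$ of rank less than $\rk D$. If $\pr C$ is a patch and
$\pr Z$ is a reservoir over $(N,w_0)$, then $\pr C+\pr Z$ is $D$-good.
\end{lemma}

\begin{proof}
Write $\pr C=(N\cup C,w,v)$. Let $\pr A$ be the sum of copies
$\pr C_0,\pr C_1,\ldots$ of $\pr C$ and copies $\pr C'_0,\pr C'_1,\ldots$
of the diagonal patch $(N\cup C,w,w)$. It is close by Lemma~\ref{l:patch}.

\smallskip
\emph{Step 1: a model of $E$ that is correct on sets of lower rank.}
Let $\mathcal L$ be the family of $\sigma$-formulas in one variable over
$A$ of rank less than $\rk D$. It is closed under disjunction. By the
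hypothesis and compactness, some $\pr M\models T\cup E$ satisfies all
$D'$-bounded sentences over $A$ that are true in $\pr A$, for all
$D'\in\mathcal L$ at once. In particular, each world of $\pr M$ is an
elementary extension of the corresponding world of $\pr A$.

From each of $\pr A$ and $\pr M$, form a many-sorted structure with a sort
for every consistent $D'\in\mathcal L$, and with all relations $\phi$ and
$\phi^*$ over $A$, including equality between sorts. These two structures
are elementarily equivalent. By the Keisler--Shelah theorem, they have
isomorphic ultrapowers by some ultrafilter $U$. Taking a further
ultrapower, we may assume that $\pr M^U$ is $|N|^+$-saturated. We obtain a
bijection
\[
f\colon\textstyle\bigcup_{D'\in\mathcal L}D'(A^U)\longrightarrow
\bigcup_{D'\in\mathcal L}D'(M^U)
\]
that is elementary over $A$ in each of the two worlds.

\smallskip
\emph{Step 2: the cones of the summands.}
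In an elementary extension of $N$, let $\cone(X)$ be the union of the
components over $N$ that meet $X$. Distinct summands of $A$ have disjoint
cones. Whether an element lies in the cone of a given summand depends only
on its type over $A$. If it does, and it satisfies $D$, then it satisfies a
formula of $\mathcal L$ by (F3). Therefore $f$ maps $D\cap\cone(C_i)$,
computed in $A^U$, onto $D\cap\cone(C_i)$, computed in $M^U$. The same
holds for $C'_i$.

Let $C^+$ be the cone of $C$ in $(N\cup C)^U$, and let
$\pr C^+=(N\cup C^+,w^+,v^+)$ be the restriction of $\pr C^U$. Both its
worlds are elementary extensions of $(N,w_0)$, by Lemma~\ref{l:sums}. We
claim:
\begin{equation}\label{e:cone}
\text{if $N\cup C$ is a summand of $B$, then the cone of $C$ in $B^U$ is
$C^+$.}
\end{equation}
Indeed, an element that depends on $c\in C$ satisfies a formula
$\psi(x,c)$, with further parameters from $N$, that has no solution in $N$.
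By (F1), all solutions of this formula in $B$ lie in $C$. By \L o\'s's
theorem, all its solutions in $B^U$ lie in $C^U$. Since
$(N\cup C)^U\preceq B^U$, the claim follows.

Thus, in $\pr A^U$, the cone of each $C_i$ is a copy of $C^+$ carrying the
worlds $(w^+,v^+)$, and the cone of each $C'_i$ is a copy carrying
$(w^+,w^+)$.

\smallskip
\emph{Step 3: absorption.}
Form the sum $\pr M^U+\pr C^+$ over $N$. By Step~2, the sets
\[
D\cap C^+,\quad D\cap\cone(C_0),\quad D\cap\cone(C_1),\quad\ldots
\]
are related by bijections that are elementary over $N$ in both worlds.
These sets and the remainder of $D$ are independent over $N$ in both
worlds, by Lemma~\ref{l:sums}. Map each set onto the next and fix the
remainder. By stationarity, this is an isomorphism from the trace of
$\pr M^U+\pr C^+$ onto the trace of $\pr M^U$. As $\pr M^U\models E$, the
sum is $D$-good.

Using the cones of the $C'_i$, the same argument applies with $(w^+,w^+)$
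in place of $(w^+,v^+)$. Write $\pr M^U=(M^U,w_M,v_M)$. Over one and the
same background, we now have
\[
w_M+w^+\sim_Dv_M+v^+\qquad\text{and}\qquad w_M+w^+\sim_Dv_M+w^+\enspace.
\]
Lemma~\ref{l:trans} gives $v_M+w^+\sim_Dv_M+v^+$. In other words,
$\pr C^++\pr Z_0$ is $D$-good, where $\pr Z_0$ is the reservoir
$(M^U,v_M,v_M)$. The unknown differences between $w_M$ and $v_M$ have
cancelled.

\smallskip
\emph{Step 4: returning to $\pr C$ and $\pr Z$.}
Put $\pr B=\pr C+\pr Z_0$ and $Z_0=M^U\setminus N$. By \eqref{e:cone}, the
restriction of $\pr B^U$ to $B\cup C^+$ is $\pr C^++\pr Z_0$. Let
$x\in C^+\setminus B$ and $y\in B^U\setminus(B\cup C^+)$. Then
$C\cup\{x\}$ and $Z_0\cup\{y\}$ are independent over $N$, and hence $x$ and
$y$ are independent over $B=N\cup C\cup Z_0$. So $C^+\setminus B$ is a
union of components of $B^U$ \emph{over $B$}. Apply Lemma~\ref{l:sums}(2)
to $\pr B\preceq\pr B^U$, with both worlds together as the colouring. It
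shows that $\pr B\preceq\pr C^++\pr Z_0$ as pairs. Hence $\pr C+\pr Z_0$ is
$D$-good.

The finite partial maps between the two reservoirs that are elementary over
$N$ form a back-and-forth system. Extend each by the identity on
$N\cup C$. By stationarity, the result is a back-and-forth system between
$\pr C+\pr Z_0$ and $\pr C+\pr Z$. These pairs are therefore elementarily
equivalent over $N$, and the second is $D$-good as well.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
1. We show by induction on $\rk D$ that every close pair $\pr A=(A,w,v)$ is
$D$-good. The case $D=\top$ is then the assertion. For rank $-1$, the claim
is part of the definition of closeness.

For the inductive step, choose a model of $E$ whose worlds elementarily
extend those of $\pr A$, and rename its second world $u$. Its theory over
$A$ and the elementary diagram of $\pr A$ contain the same complete theory
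of $(A,w)$ over $A$. By Robinson's theorem, there is a
$(2^{|A|})^+$-saturated structure $(B,w,v,u)$ with
\[
\pr A\preceq(B,w,v),\qquad(B,w,u)\models E,\qquad(A,v)\preceq(B,u)\enspace.
\]
Put $(N,w_0)=(A,v)$. By Lemma~\ref{l:trans}, $(B,u,v)$ is close, so it is a
patch over $(N,w_0)$.

We split this patch in two. By saturation, we can choose infinitely many
realizations of each non-algebraic $1$-type over $(N,w_0)$, in each of the
worlds $u$ and $v$, so that all chosen elements lie in distinct components.
We can thus divide $B\setminus N$ into unions of components $C_1$ and $C_2$
such that each $C_j$ realizes every such type, in each world, in infinitely
many components.

The restrictions $(N\cup C_j,u_j,v_j)$ are patches by Lemma~\ref{l:sums}.
Their worlds are $\omega$-saturated over $N$. To see this, take a $1$-type
over $N\bar a$, with $\bar a$ from $C_j$, and realize it by $b\in B$. If
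$b$ lies in $N$ or depends on $\bar a$, then $b\in N\cup C_j$. Otherwise,
by stationarity, any realization of $\tp(b/N)$ in a component of $C_j$ that
avoids $\bar a$ will do.

Each half can therefore serve as a reservoir for the other. Two
applications of Lemma~\ref{l:cancel} give
\[
w\;\sim_D\;u=u_1+u_2\;\sim_D\;v_1+u_2\;\sim_D\;v_1+v_2=v\enspace.
\]
So $(B,w,v)$ is $D$-good, and hence so is its elementary substructure
$\pr A$.

2. This step follows \cite[Prop.\,5.1]{bh}. For $p,q\in S_n$, write
$p\equiv q$ if $T\cup E\cup p\cup q^*$ is consistent. This relation is
closed, reflexive and symmetric, and it is transitive by Robinson's
theorem. So $S_n/{\equiv}$ is compact and metrizable, and countably many
continuous real functions separate its points. Composed with the quotient
map, they are degree formulas. Two worlds agree on all of them, for all
$n$, iff they form a close pair. By 1, this holds iff they satisfy $E$.

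3. Finitely many sentences suffice by compactness. Let $\phi_i(\bar x)$ be
the formula $\exists\tau'\,(\bigwedge E\land\alpha_i^*(\bar x))$. It has
the same extension in $E$-equivalent worlds. Reflexivity gives
$\alpha_i\to\phi_i$, and symmetry gives $\phi_i\to\beta_i$. So two worlds
that agree on every $\phi_i$ satisfy every
$\forall\bar x(\alpha_i\to\beta_i^*)$, and hence $E$.\qed
\end{proof}

\section{Finding the Limits of the Characterization}\label{s:limits}

Are the hypotheses of Theorem~\ref{t:main} needed? To recognize partitions
that no degree questions express, we use a standard zero--one argument. It
applies to predicates of any arity.

\begin{lemma}\label{l:zeroone}
Let $M$ be a countable background, $X$ a countably infinite set, and
$S\mapsto w_S$ a continuous map from $2^X$ to the worlds over $M$. Suppose
that $w_S$ and $w_{S'}$ are $E$-equivalent whenever $S$ and $S'$ differ
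finitely, and never when $S'=X\setminus S$. Then no set of degree questions
expresses $E$.
\end{lemma}

\begin{proof}
Suppose that some set does. The degree formulas of each arity form a
separable space, so a countable subset does too. The value of each of its
members at each tuple is a Borel function of $S$ that is invariant under
finite changes. By Kolmogorov's law, it is almost surely constant for a
uniformly random $S$. So almost all $w_S$ lie in one cell. But a set of
measure one contains some $S$ together with its complement.\qed
\end{proof}

The basic example is \emph{eventual agreement}: the two worlds have the
same linear order, and they agree about $P$ from some point on. If the
order can have type $\omega$, the lemma applies. That orders are an
obstruction is already shown in \cite[Prop.\,14.1]{bh}. The second part of
the next theorem gives an obstruction that needs no order, not even one
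defined with colours.

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item If a countable theory $T$ is not monadically stable, then some first
order partition over $T$, for finitely many unary predicates, is not
expressed by degree questions.
\item The same is true, with one unary predicate, of some monadically
stable $T$ whose models have nowhere dense Gaifman graphs.
\end{enumerate}
\end{theorem}

Here a graph is \emph{nowhere dense} if, for each $r$, there is a clique no
subdivision of which, with at most $r$ new vertices per edge, occurs as a
subgraph. Structures with unary and binary relations whose Gaifman graphs
are nowhere dense are stable, and hence monadically stable \cite{pz,aa}.

\begin{proof}
1. Some coloured model has an unstable theory. By \cite{simon}, a formula
$\psi(x,y)$ with parameters, in two single variables, has the order
property in that theory. Take a countable model with elements $a_i,b_j$
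such that $\psi(a_i,b_j)$ holds iff $i\le j$. Mark the parameters, the
$a_i$ and the $b_j$ by further predicates. The formula saying that some
marked $b$ satisfies $\psi(x,b)\land\neg\psi(x',b)$ orders the $a_i$ in
type $\omega$. Add one more predicate $P$. Let $E$ say that the worlds
agree on all predicates except $P$, and that they eventually agree on $P$
if this formula linearly orders a non-empty marked set. Apply
Lemma~\ref{l:zeroone}.

2. The construction is modelled on porous sets in analysis. Let $X$ consist
of the finite sets of dyadic rationals in $(0,1]$, and let $\mathcal I$
consist of the intervals obtained from $(0,1]$ by repeated halving. For
$I=(a,b]$ with halves $I_0,I_1$, define
\begin{align*}
l(s,I)&=(s,I_0), & \lambda(s,I)&=(s\cap(0,a],I),\\
r(s,I)&=(s,I_1), & \rho(s,I)&=(s\cap(0,b],I).
\end{align*}
Let $T$ be the theory of $(X\times\mathcal I,l,r,\lambda,\rho)$. Write
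$xLy$ for $\lambda x=\lambda y$, and $xRy$ for $\rho x=\rho y$. Every
$L$-class is a union of infinitely many $R$-classes.

A ball of given radius in the Gaifman graph lies over a set
$\mathcal F\subseteq\mathcal I$ of bounded size. Put $s\sqsubseteq s'$ if
$s=s'\cap(0,q]$, where $q$ is $1$ or an endpoint of an interval in
$\mathcal F$. This is a forest order of bounded height, and adjacent
vertices of the ball have comparable first coordinates. The ball therefore
has bounded tree-depth, and so its paths have bounded length. A short
subdivision of a large clique has small radius and contains a long path.
Hence the graph is nowhere dense. This property passes to all models of
$T$.

In a model of $T$, call a set $\Delta$ \emph{porous} if
$x\in\Delta\Leftrightarrow lx\in\Delta\Leftrightarrow rx\in\Delta$ for all
$x$, and every $L$-class contains an $R$-class disjoint from $\Delta$. Let
$E$ say that the symmetric difference of $P$ and $P'$ is porous. For
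transitivity, observe that $T$ contains the sentence
\begin{multline*}
\forall x\,\forall y_0\,\bigl(y_0\,L\,lx\to\exists x_1\,\forall y_1\,
\bigl(y_1\,L\,x_1\to{}\\
\exists y\,(y\,L\,x\land\forall z\,(z\,R\,y\to
lz\,R\,y_0\land rz\,R\,y_1))\bigr)\bigr)\enspace.
\end{multline*}
Indeed, for $x=(s,I)$ and $y_0=(t,I_0)$ take $x_1=(t,I_1)$, and for
$y_1=(t',I_1)$ take $y=(t',I)$. Given porous sets $\Delta_0,\Delta_1$ and a
point $x$, choose $y_0$ and then $y_1$ so that the $R$-class of $y_i$
misses $\Delta_i$. The $R$-class of $y$ then misses both. So the symmetric
difference of two porous sets is porous, and $E$ is a partition.

Finally, let $w_S$ interpret $P$ as $S\times\mathcal I$. This set is porous
for finite $S$, and not for $S=X$. Apply Lemma~\ref{l:zeroone}.\qed
\end{proof}

\begin{corollary}
Let $T$ be countable and superstable. Degree questions express all first
order partitions over $T$, for all finite sets of unary predicates, iff $T$
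is monadically stable.
\end{corollary}

\subsection{Graphs as Backgrounds}

Let $\mathcal C$ be a class of finite graphs closed under subgraphs. Let
$T_{\mathcal C}$ axiomatize the graphs, finite or infinite, all of whose
finite subgraphs are in $\mathcal C$. For these backgrounds we can say
exactly when Groenendijk and Stokhof's own questions are enough.

\begin{theorem}\label{t:graphs}
Consider partitions over $T_{\mathcal C}$ for arbitrary finite sets of
unary predicates.
\begin{enumerate}
\item If $\mathcal C$ excludes a topological minor, then
Theorem~\ref{t:main} applies. This covers planar graphs, graphs of bounded
tree-width, and graphs of bounded degree.
\item Every first order partition is expressed by finitely many first order
questions iff $\mathcal C$ omits some path.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The models are nowhere dense, and so monadically stable. Herre, Mekler
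and Smith \cite{hms} proved that a graph omitting all subdivisions of some
finite clique is superstable.

2. Suppose that $\mathcal C$ contains all paths. Take predicates
$Q_0,Q_1,Q_2$ and $P$. If the $Q_i$ partition the vertices, and every
vertex in $Q_i$ has exactly one neighbour in $Q_{i+1\bmod3}$, then they
define a function $f$. Let $E$ say that the worlds agree on the $Q_i$ and,
if these define a function, satisfy the sentence of
Proposition~\ref{p:binary}. The union of two disjoint two-way infinite
paths is a model of $T_{\mathcal C}$. So the proof of that proposition
shows that no first order questions express $E$.

Suppose now that $\mathcal C$ omits the path on $n$ vertices. By 1 and
Theorem~\ref{t:main}(3), it suffices to show that monadic second order
(MSO) formulas are first order on coloured graphs without this path. For
finite graphs this is a theorem of Elberfeld, Grohe and Tantau \cite{egt};
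we include an argument that covers infinite ones. Treat free variables as
colours. We show by induction on $n$ that, for every $q$ and every number
of colours, there is $k$ such that first order equivalence up to quantifier
rank $k$ implies MSO equivalence up to rank $q$. For $n=1$ the graphs are
empty.

Let $G$ and $H$ be equivalent up to a large rank $k$, and suppose first
that they are connected. Match a longest path of $G$ with a longest path of
$H$, preserving equivalence up to rank $k-n$. Delete both paths, and record
adjacency to their vertices by new colours. Any two longest paths in a
connected graph meet, so the induction hypothesis applies to the
remainders. Their MSO equivalence implies that of $G$ and $H$.

In general, connected components have diameter less than $n$, so they are
uniformly definable. By the connected case, for large $k$ the two graphs
have equally many connected components of each MSO type of rank $q$, up to
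any prescribed threshold. By the composition theorem \cite{shelah}, the
type of a disjoint union is determined by an MSO type of its index set,
coloured by the types of the summands. The MSO type of a coloured set
depends only on the sizes of the colour classes up to a finite threshold.
So $G$ and $H$ are MSO equivalent up to rank $q$.\qed
\end{proof}

\subsection{Prolog Vocabularies as a Special Case}

Ten Cate and Shan point out that Prolog treats all function symbols as
rigid. Accordingly, a \emph{Prolog vocabulary} consists of finitely many
rigid function symbols, constants included, and a finite non-empty set of
non-rigid predicates of positive arity. We take $T=\emptyset$. Our
definitions extend verbatim to predicates of higher arity, and these
vocabularies can be classified completely.

\begin{theorem}\label{t:prolog}
Every Prolog vocabulary falls under one of three cases.
\begin{enumerate}
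\item All predicates are unary and all function symbols are constants. Then
every first order partition is expressed by finitely many first order
questions.
\item All predicates are unary and, besides constants, there is exactly one
function symbol, which is unary. Then every first order partition is
expressed by degree questions, but some is not expressed by first order
questions.
\item Otherwise, some first order partition is not expressed by degree
questions.
\end{enumerate}
\end{theorem}

\begin{proof}
Naming constants affects neither hypothesis of Theorem~\ref{t:main}. In
case~1, the backgrounds are edgeless graphs with named vertices, and the
proof of Theorem~\ref{t:graphs}(2) applies.

In case 2, turn a background into a graph. Subdivide each arrow
$x\mapsto fx$ three times, attach a triangle at the first new vertex, and
attach a pentagon at each old vertex. The old vertices and the function $f$
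are definable in this graph. Its blocks are edges and cycles, so it
contains no subdivision of $K_4$. It is therefore superstable and
monadically stable, and the background inherits both properties. Apply
Theorem~\ref{t:main} and Proposition~\ref{p:binary}.

In case 3, there is a predicate $R$ of arity at least two, or a function
symbol $g$ of arity at least two, or there are two unary function symbols
$f,h$. Define $x<y$ by, respectively,
\[
x\ne y\land R(x,y,\ldots,y),\qquad
x\ne y\land g(x,y,\ldots,y)=x,\qquad
\exists z\,(fz=x\land hz=y)\enspace.
\]
Let $Px$ be the diagonal of a predicate, of $R$ in the first case. On the
domain $\mathbb N$ we can make $<$ the usual order and still choose $P$
freely. Let $E$ say that the worlds agree on $<$ and, if it is a linear
order, eventually agree on $P$. Apply Lemma~\ref{l:zeroone}.\qed
\end{proof}

\section{Conclusion}

Ten Cate and Shan derived the form of the answers from the form of a
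question. We have derived the form of the question from the bare
requirement that it be a partition, for unary predicates over countable,
superstable, monadically stable theories. We have also located the point at
which ordinary questions cease to suffice, for subgraph-closed classes and
for Prolog vocabularies. Several problems remain open.

\begin{description}
\item[Logical] We have not found the exact condition on $T$. Monadic
stability is necessary and not sufficient, and we do not claim that
superstability is necessary. The porous sets of Theorem~\ref{t:sharp} use a
densely ordered family of equivalence relations. This suggests that, for
elementary partitions, the missing condition is the absence of dense
forking chains \cite{hlptw}. Nor do we know whether Theorem~\ref{t:main}(2)
holds when the background itself may vary between worlds, as in the general
problem of \cite{bh}.

\item[Linguistic] Degrees entered our account without any gradable
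predicate in the vocabulary. It would be interesting to know whether
natural language has questions that need them for the same reason.

\item[Computational] If $T$ is recursively axiomatized, the formulas
$\alpha_i$ and $\beta_i$ of Theorem~\ref{t:main}(3) can be found by
searching for a proof of the equivalence. Our argument gives no bound on
their size. One would like to extract them from a tableau proof that $E$ is
transitive, as interpolants are extracted from proofs of entailments.
\end{description}

\end{document}
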